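# Nearly optimal Jacobian-free Newton methods for smooth nonexpansive maps in the maximum norm

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to a subpolynomial factor, how many function evaluations are needed to solve $u=G(u)$ from a distant initial guess when $G$ is smooth and nonexpansive in the maximum norm of $\mathbf R^N$. Let $G$ have Hölder smoothness of order $p\in(1,3]$, where $p=2$ means a Lipschitz Jacobian. Let the Hölder constant and a bound on the distance to a solution be known and fixed, and let $N$ be polynomially bounded in $1/\epsilon$. We give a randomized Jacobian-free Newton method that reaches residual $\epsilon$ with $\epsilon^{-1/p+o(1)}$ evaluations of $G$ in exact arithmetic. Halpern's iteration guarantees $O(\epsilon^{-1})$.

In polynomially large dimension the exponent $1/p$ is optimal, even for algorithms that receive all derivatives of $G$. In such dimensions, deterministic algorithms that use only function values need order $\epsilon^{-1}$ evaluations. For entropy-regularized Bellman and Shapley operators at fixed temperature, our bound improves to $\epsilon^{-o(1)}$.

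**Keywords:** Nonlinear systems; Jacobian-free Newton methods; Nonexpansive maps; Pseudo-transient continuation; Oracle complexity.

**AMS (MOS) Subject Classification:** 65H10, 47H09, 68Q25.

## 1 Introduction

Brown and Saad [3] proved that Newton-Krylov methods with a linesearch or a trust region converge globally under suitable regularity conditions, provided that every linear solve reduces its residual by a fixed factor. They observed that the linear iteration may stagnate, and they called for preconditioners that use only the action of the Jacobian. Their theory therefore leaves open the total cost of a global solve. In particular, it does not say whether a method that only evaluates the function can compete with one that knows the Jacobian. We answer this question for a form of one of their motivating problems, the acceleration of a fixed point iteration.

Consider the system

$$F(u)\equiv u-G(u)=0,\qquad \|G(x)-G(y)\|\le\|x-y\|, \tag{1.1}$$

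where $\|\cdot\|$ is the maximum norm on $\mathbf R^N$. Such systems arise in dynamic programming, in stochastic games, and in monotone difference schemes. The Jacobian may be dense, nonsymmetric and singular. Suppose that a solution lies within distance $R$ of the initial guess, and that we seek $u$ with $\|F(u)\|\le\epsilon$. Let $L$ be a Hölder constant of order $p\in(1,3]$ for $F$, as defined in Section 2, and set

$$\kappa=R/\epsilon,\qquad Q=(LR^p/\epsilon)^{1/p}. \tag{1.2}$$

Halpern's iteration [11] needs $O(\kappa)$ evaluations [19]. This is the best bound known to us that is not polynomial in $N$. We prove three results.

- If $Q\le\kappa$, a randomized method needs at most $(1+Q)\Gamma$ evaluations of $F$, where $\Gamma\le\kappa^{\alpha}\,\mathrm{polylog}(N\kappa)$ for each fixed $\alpha>0$ (Theorem 3.4).
- In high dimension, every randomized method needs order $\min\{Q,\kappa\}$ queries, even if a query returns all derivatives of $F$ (Theorem 4.1).
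- In high dimension, every deterministic method that uses only function values needs order $\kappa$ evaluations, even if $F$ is affine (Theorem 4.2).

Thus, on this class, derivatives can improve the worst-case number of queries by at most the factor $\Gamma$. For fixed $L$ and $R$, polynomially bounded $N$, and $p=3$, the residual after $q$ evaluations is $q^{-3+o(1)}$ in place of $q^{-1}$.

The central estimate is Lemma 3.1. Nonexpansiveness forces the second derivative to be small in the directions in which the Jacobian is small. In a suitable norm this removes the condition number from the quadratic term of the Newton analysis.

Several lines of earlier work are related. Halpern's rate is optimal among Mann-type iterations in normed spaces [9], and among deterministic methods in Hilbert space [17]. Jang and Ryu [13] give Euclidean lower bounds for deterministic methods that also receive derivatives. Chen, Li and Yannakakis [6] find fixed points in the maximum norm with a number of queries polynomial in $N$ and $\log(1/\epsilon)$. Global bounds for damped Newton methods, such as those in [18], require a bounded inverse Jacobian. For Euclidean monotone equations, higher smoothness has been exploited by methods that use derivatives [5, 22]. In the Euclidean setting, however, forward products alone cannot in general solve even a perfectly conditioned linear system in fewer than $N/2$ steps [10].

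We also borrow several ideas. The outer iteration combines pseudo-transient continuation [14] with Halpern's anchor; an anchor was combined with inexact resolvent steps in [5]. Nesterov [16] used a sign condition on the Hessian to bound the third derivative of a convex function, and we use diagonal dominance in a similar way. Our norm is modelled on Tevzadze's contraction argument for backward stochastic differential equations [21]. The lower bounds use resisting oracles and random chains [4, 15].

Section 2 states the assumptions and an auxiliary result on the Jacobian systems, whose proof is in the Appendix. Section 3 presents the method and its analysis. Section 4 gives the lower bounds, Section 5 gives applications, and Section 6 lists what remains open.

## 2 Jacobian-free methods in the maximum norm

In this section we fix notation and collect the linear algebra that is needed later. Matrices and multilinear maps carry the norms induced by $\|\cdot\|$. Absolute values, squares and inequalities of vectors are taken componentwise, and $\mathbf 1$ is the vector of ones. Arithmetic is exact.

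### 2.1 Assumptions

We take the initial guess to be $0$ and assume the following.

**(A)** $F=I-G$, where $G:\mathbf R^N\to\mathbf R^N$ is $C^1$ and nonexpansive, and $F(u_*)=0$ for some $u_*$ with $\|u_*\|\le R$.

**(H$_p$)** If $1<p\le2$, then $\|F'(x)-F'(y)\|\le L\|x-y\|^{p-1}$ for all $x,y$. If $2<p\le3$, then $F$ is $C^2$ and $\|F''(x)-F''(y)\|\le L\|x-y\|^{p-2}$ for all $x,y$.

The numbers $p,L,R$ are given to the algorithm. Under (H$_p$),

$$\|F'(u+\delta)-F'(u)-H[\delta]\|\le L\|\delta\|^{p-1}, \tag{2.1}$$

where $H=0$ for $p\le2$, $H=F''(u)$ for $p>2$, and $H[\delta]$ is the matrix of $v\mapsto H[\delta,v]$.

Throughout, $N\ge2$, $\kappa\ge2$, and $\zeta\in(0,\frac12]$ is a failure probability. We put $\Lambda=\ln(N\kappa/\zeta)$ and write $\Gamma$ for any quantity that satisfies

$$\Gamma\le\Lambda^C\exp\big(C\sqrt{\ln\kappa\,\ln\Lambda}\big).$$

Here $C$ denotes an absolute constant, which may change between occurrences. For each $\alpha>0$ we have $\Gamma\le\kappa^\alpha\Lambda^{C+C^2/(4\alpha)}$.

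### 2.2 Dominant matrices

The *margin* of row $i$ of a matrix $J$ is $\mu_i=J_{ii}-\sum_{j\ne i}|J_{ij}|$. We call $J$ *dominant* if all its margins are nonnegative. Dominant matrices form a convex cone, which contains $\sigma I-B$ whenever $\|B\|\le\sigma$. Hence (A) implies that $F'(u)$ is dominant and that $\|F'(u)\|\le2$.

Let $\bar J$ have the same diagonal as $J$ and the off-diagonal entries $-|J_{ij}|$. If all margins are at least $\sigma>0$, then the following standard facts hold:

$$\bar J\mathbf 1=\mu,\qquad \bar J^{-1}\ge0,\qquad \|J^{-1}\|\le\|\bar J^{-1}\|\le1/\sigma .$$

Applying the last one to the mean of $F'+\sigma I$ over a segment gives

$$\|F(x)-F(y)+\sigma(x-y)\|\ge\sigma\|x-y\|. \tag{2.2}$$

### 2.3 The Jacobian systems

A map $\mathcal P$, not necessarily linear, is a *$\nu$-product* for a matrix $A$ if $\|\mathcal P(v)-Av\|\le\nu\|v\|$ for all $v$. Set $\mathcal P(0)=0$ and

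$$\mathcal P(v)=\|v\|\,\frac{F(u+t\hat v)-F(u-t\hat v)}{2t},\qquad \hat v=v/\|v\|. \tag{2.3}$$

By (2.1), this is an $Lt^{p-1}$-product for $F'(u)$, since the term in $H$ cancels.

**Theorem 2.1** *There is a $\nu\ge(N\kappa\Lambda)^{-C}$, depending only on $N,\kappa,\zeta$, with the following property. Let $A$ be dominant with $\|A\|\le2$, let $\sigma\ge1/(4\kappa)$, and let $J=A+\sigma I$. Given a $\nu$-product for $A$, a randomized set-up produces a map $\mathcal S$ which, with probability at least $1-\zeta$, satisfies*

$$\|\mathcal S(b)-J^{-1}b\|\le\frac{1}{54\kappa}\|J^{-1}b\|\quad\text{for all }b. \tag{2.4}$$

*The set-up and each application of $\mathcal S$ take at most $\Gamma$ products and $N\Gamma$ other operations. The storage is at most $N\Gamma$.*

This theorem is only a tool here, and its ingredients are known. They are precision sampling [2], sampled iterations corrected by true residuals [20], and sequences of shifted systems [1, 7]. See also [12] for preconditioners recovered from symmetric matrices. We give a proof because we need a version that uses only forward products and tolerates the error in (2.3).

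## 3 Global convergence results for a continuation method

We first find a large region in which a Newton iteration with a frozen Jacobian contracts. We then give a global strategy that keeps each subproblem inside this region.

### 3.1 A norm adapted to the Jacobian

Let $J$ have all margins at least $\sigma>0$, and define the norm

$$\|x\|_J=\big\|\,\bar J^{-1}|Jx|\,\big\| .$$

Since $\bar J|x|\le|Jx|$ and $\bar J^{-1}\ge0$, we have

$$\|x\|\le\|x\|_J,\qquad \|J^{-1}f\|_J=\|\bar J^{-1}|f|\|\le\|f\|/\sigma . \tag{3.1}$$

The algorithm never computes this norm. The point of the next lemma is that $\sigma$ does not appear in its conclusion.

**Lemma 3.1** *Let $H:\mathbf R^N\times\mathbf R^N\to\mathbf R^N$ be symmetric and bilinear. Suppose that $J+H[v]$ is dominant whenever $\|v\|\le r$. Then*

$$\|J^{-1}H[x,y]\|_J\le\frac{18}{r}\|x\|_J\|y\|_J\quad\text{for all }x,y.$$

**Proof:** Fix $i$, and let $a$ be row $i$ of $J$. All sums below run over $j\ne i$. Choose $s\in\{\pm1\}^N$ with $s_i=1$ and $a_j=-|a_j|s_j$ for $j\ne i$. Then $a\cdot s=\mu_i$.

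Let $\|v\|\le r$, and let $b$ be row $i$ of $H[v]$. For both choices of sign,

$$a_i\pm b_i\ge\sum|a_j\pm b_j|.$$

Hence $(a\pm b)\cdot s\ge0$, so $|b\cdot s|\le\mu_i$. Averaging the two inequalities gives $\sum\max\{|a_j|,|b_j|\}\le a_i$, that is, $\sum(|b_j|-|a_j|)_+\le\mu_i$. By homogeneity, for every $v$ and every $d$ with $d_i=0$,

$$|H_i[v,s]|\le\frac{\|v\|}r\mu_i,\qquad |H_i[v,d]|\le\frac{\|v\|}r\Big(\mu_i\|d\|+\sum|a_j||d_j|\Big). \tag{3.2}$$

Write $x=x_is+d$, so that $d_i=0$ and $\|d\|\le2\|x\|$. Let $d^t$ be $d$ with its entries clipped to $[-t,t]$. For all but finitely many $t>0$, the derivative $\dot d^t$ has the entry $\mathrm{sign}(d_j)$ where $|d_j|>t$, and is zero elsewhere. The symmetry of $H$ and (3.2) give

$$\begin{aligned}|H_i[d,d]|&=\Big|2\int_0^{2\|x\|}H_i[d^t,\dot d^t]\,dt\Big|\le\frac2r\int_0^{2\|x\|}t\Big(\mu_i+\sum_{|d_j|>t}|a_j|\Big)dt\\&=\frac1r\Big(4\mu_i\|x\|^2+\sum|a_j|d_j^2\Big).\end{aligned}$$

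Moreover, $H_i[x,x]-H_i[d,d]=x_iH_i[x+d,s]$, which is at most $3\mu_i\|x\|^2/r$ in modulus. Expanding $d_j^2=(x_j-s_jx_i)^2$ yields the identity

$$\sum|a_j|d_j^2=2x_i(Jx)_i-(\bar Jx^2)_i-\mu_ix_i^2 .$$

Collecting these relations for all $i$, we obtain

$$r\,|H[x,x]|\le7\|x\|^2\,\bar J\mathbf 1+2\|x\|\,|Jx|-\bar Jx^2 .$$

Multiply by $\bar J^{-1}\ge0$, drop the term $-x^2$, and use (3.1). The result is

$$r\|J^{-1}H[x,x]\|_J\le9\|x\|_J^2 .$$

Finally, apply this to $4H[x,y]=H[x+y,x+y]-H[x-y,x-y]$ with $\|x\|_J=\|y\|_J=1$. □

Now let $J=F'(u)+\sigma I$. We say that $r>0$ is *admissible* for $(u,\sigma)$ if

$$\|J^{-1}(F'(u+\delta)-F'(u))v\|_J\le\tfrac12\|v\|_J\quad\text{for all }v\text{ and all }\|\delta\|_J\le r/40. \tag{3.3}$$

**Lemma 3.2** *Assume (A) and (H$_p$). If $2Lr^{p-1}\le\sigma$, then $r$ is admissible for $(u,\sigma)$ at every $u$.*

**Proof:** For $p\le2$, we have $\|F'(u+\delta)-F'(u)\|\le\sigma/2$, and (3.3) follows from (3.1).

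Let $p>2$, and write $F'(u+v)=F'(u)+H[v]+E(v)$ with $H=F''(u)$. For $\|v\|\le r$, (2.1) gives $\|E(v)\|\le\sigma\|v\|/(2r)$. Therefore

$$J+H[v]=F'(u+v)+(\sigma I-E(v))$$

is a sum of two dominant matrices. By Lemma 3.1 and (3.1), the left side of (3.3) is at most $(18+\frac12)\|\delta\|_J\|v\|_J/r$. This is at most $\frac12\|v\|_J$. □

For $p=3$ the admissible radius has order $\sqrt{\sigma/L}$. An estimate based only on $\|J^{-1}\|\,\|F''\|$ would give a radius of order $\sigma/\|F''\|$.

### 3.2 The algorithm and its cost

The method follows the regularized equations $F(u)+\lambda u=0$ as $\lambda$ decreases. For each $\lambda$ it takes one implicit pseudo-time step. The integer parameter $m\ge1$ is chosen below.

**Algorithm 3.1: Jacobian-free continuation**

1. Set $u=0$ and $\lambda=2$.
2. While $\lambda>1/(4\kappa)$, do:

   (a) Set $\sigma=m\lambda$ and define $\Phi(x)=F(x)+\lambda x+(\sigma-\lambda)(x-u)$.

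   (b) Build the map $\mathcal S$ of Theorem 2.1 for $J=F'(u)+\sigma I$, using (2.3) with $Lt^{p-1}\le\nu$.

   (c) Set $\delta=0$. Repeat $\lceil\log_{4/3}(72\kappa m)\rceil$ times: $\delta\leftarrow\delta-\mathcal S(\Phi(u+\delta))$.

   (d) Set $u\leftarrow u+\delta$ and $\lambda\leftarrow(1-\frac1{8m})\lambda$.
3. Return $u$.

Step 2 is executed at most $n=\lceil8m\ln(8\kappa)\rceil$ times.

**Lemma 3.3** *Assume (A). Suppose that $r=160R/m$ is admissible for all $u$ and all $\sigma\ge m/(4\kappa)$, and that every map $\mathcal S$ satisfies (2.4). Then the returned point satisfies $\|F(u)\|\le\epsilon$.*

**Proof:** We show that the algorithm maintains

$$\|F(u)+\lambda u\|\le\lambda R. \tag{3.4}$$

This holds initially because $\|F(0)\|\le2R$. By (2.2), any pair $(u,\lambda)$ satisfying (3.4) has

$$\lambda\|u-u_*\|\le\|F(u)+\lambda u-\lambda u_*\|\le2\lambda R .$$

Hence $\|u\|\le3R$ and $\|F(u)\|\le4\lambda R$. At termination the last bound is at most $\epsilon$.

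Consider step (c), assuming (3.4). Let $T(\delta)=\delta-J^{-1}\Phi(u+\delta)$. Its derivative is $-J^{-1}(F'(u+\delta)-F'(u))$. By (3.3), $T$ has Lipschitz constant $\frac12$ in $\|\cdot\|_J$ on the ball $\|\delta\|_J\le4R/m$. By (3.1) and (3.4), $\|T(0)\|_J\le R/m$. Thus $T$ has a fixed point $\delta_*$ with $\|\delta_*\|_J\le2R/m$ and $\Phi(u+\delta_*)=0$.

Suppose that $\|\delta-\delta_*\|_J\le\|\delta_*\|_J$, so that $\delta$ lies in the ball. The next inner iterate is $T(\delta)+e$, where $\|e\|\le\|\delta-T(\delta)\|/(54\kappa)$ by (2.4). Since $\|J\|/\sigma\le(2+\sigma)/\sigma\le9\kappa$, (3.1) gives

$$\|e\|_J\le9\kappa\|e\|\le\tfrac16\|\delta-T(\delta)\|_J\le\tfrac14\|\delta-\delta_*\|_J .$$

So each inner iteration multiplies $\|\delta-\delta_*\|_J$ by at most $\frac34$. After $\ell=\lceil\log_{4/3}(72\kappa m)\rceil$ iterations, the point $u^+=u+\delta$ satisfies

$$\|\Phi(u^+)\|\le(2+\sigma)\left(\tfrac34\right)^\ell\frac{2R}m\le18\kappa\left(\tfrac34\right)^\ell\lambda R\le\rho\equiv\frac{\lambda R}{4m}.$$

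By (2.2), $\sigma\|u^+-u\|\le\|\Phi(u^+)-\Phi(u)\|\le\lambda R+\rho$. Therefore

$$\|F(u^+)+\lambda u^+\|\le\rho+\Big(1-\frac1m\Big)(\lambda R+\rho)\le\Big(1-\frac1{2m}\Big)\lambda R .$$

In particular $(u^+,\lambda)$ satisfies (3.4), so $\|u^+\|\le3R$. With $\lambda^+=(1-\frac1{8m})\lambda$, we conclude that

$$\|F(u^+)+\lambda^+u^+\|\le\Big(1-\frac1{2m}+\frac3{8m}\Big)\lambda R=\lambda^+R .\qquad\square$$

We can now prove the main result.

**Theorem 3.4** *Assume (A) and (H$_p$) with $1<p\le3$, and let $Q\le\kappa$. Run Algorithm 3.1 with $m=\max\{1,\lceil160Q\rceil\}$, allowing failure probability $\zeta/n$ in each set-up. Then $\|F(u)\|\le\epsilon$ with probability at least $1-\zeta$. The algorithm uses at most $(1+Q)\Gamma$ evaluations of $F$, $(1+Q)N\Gamma$ other operations, and storage $N\Gamma$.*

**Proof:** Since $LR^{p-1}=Q^p/\kappa$, the radius $r=160R/m$ satisfies

$$2Lr^{p-1}=\frac{2\cdot160^{p-1}Q^p}{\kappa\,m^{p-1}}\le\frac m{80\kappa}.$$

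By Lemma 3.2 it is admissible for every $\sigma\ge m/(4\kappa)$. With probability at least $1-\zeta$ all set-ups succeed, and then Lemma 3.3 applies.

There are at most $n=O(m\ln\kappa)$ set-ups, each followed by $O(\ln(\kappa m))$ applications of $\mathcal S$. Since $m=O(\kappa)$, replacing $\zeta$ by $\zeta/n$ changes $\Lambda$ by at most a constant factor. The costs now follow from Theorem 2.1. □

The restriction $Q\le\kappa$ loses nothing. When $Q>\kappa$, Halpern's bound $O(\kappa)$ already matches the lower bound of the next section.

## 4 Lower bounds

We show here that the factor $Q$ cannot be improved, and that randomization is necessary when only function values are available. Both lower bounds hold for order-preserving maps.

Replacing $F(x)$ by $F(Rx)/R$ preserves $Q$ and $\kappa$, so we take $R=1$ in the proofs. We split $x$ into blocks $x_1,\dots,x_q\in\mathbf R^w$. If $N>qw$, the remaining components of $G$ are set to zero.

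In both constructions, the block $G_1$ is constant and $G_{l+1}$ is a nonexpansive function of $x_l$ alone. Such a map has a unique fixed point $x^*$. Induction over the blocks gives

$$\|x_q-x_q^*\|\le q\,\|x-G(x)\|. \tag{4.1}$$

### 4.1 Randomized algorithms with derivatives

**Theorem 4.1** *There are absolute constants $c,C>0$ such that the following holds for $1<p\le3$. Let $q=\lfloor c\min\{Q,\kappa\}\rfloor\ge1$ and $N\ge Cq^3\ln(2q)$. Consider a randomized algorithm that makes fewer than $q$ queries, each returning $F$ and all its derivatives at a point. Then there is a $C^\infty$ map satisfying (A) and (H$_p$), with $I-F$ order-preserving, on which the algorithm attains $\|F(u)\|\le\epsilon$ with probability at most $\frac13$.*

**Proof:** Fix a smooth odd function $\chi$ with $0\le\chi'\le1$ and $\chi(s)=s$ on $[-1,1]$, which is constant for $s\ge2$. Then $|\chi|\le2$. Fix also a smooth $\phi_0$ with $0\le\phi_0'\le1$, $\phi_0=0$ on $(-\infty,1]$, and $\phi_0(s)=s-2$ for $s\ge3$. Put

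$$\tau=\frac1{8q},\qquad \phi(s)=\tau\phi_0(s/\tau),\qquad w=2\lceil512q^2\ln(3q^2)\rceil .$$

Let $v_l=(\xi_l,-\xi_l)$, where the $\xi_l$ are independent and uniform in $\{\pm1\}^{w/2}$. With $\chi$ applied componentwise, define

$$s_l(x)=\frac{v_l^T\chi(x_l)}w,\qquad G_1=v_1,\qquad G_{l+1}(x)=\frac{\mathbf 1^T\chi(x_l)}w\mathbf 1+\phi(s_l(x))\,v_{l+1}.$$

The Jacobian of $G_{l+1}$ has the entries

$$\chi'(x_{l,k})\,\frac{1+\phi'(s_l)\,v_{l+1,j}v_{l,k}}w\ge0 .$$

Its row sums are at most $1$, because $\mathbf 1^Tv_l=0$. So $G$ is order-preserving and nonexpansive. Its fixed point is $x_l^*=(1-2\tau(l-1))v_l$, and these coefficients lie in $[\frac34,1]$.

The chain rule gives $\|G^{(j)}\|\le Cq^{j-1}$ for $j=1,2,3$. Interpolating between consecutive orders shows that $I-G$ satisfies (H$_p$) with constant $C_0q^{p-1}$, for an absolute $C_0\ge1$. Set

$$F=\vartheta(I-G),\qquad\vartheta=\min\{1,\,L/(C_0q^{p-1})\}.$$

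Then $F$ satisfies (H$_p$) with constant $L$. Also $I-F=(1-\vartheta)I+\vartheta G$ is order-preserving and nonexpansive.

With $c=1/(2C_0)$ we have $\epsilon\le\vartheta/(2q)$. If $\|F(x)\|\le\epsilon$, then (4.1) gives $\|x_q-x_q^*\|\le\frac12$. Hence $v_{q,k}x_{q,k}\ge\frac14$ for all $k$, and $s_q(x)\ge\frac14>\tau$.

Fix the random choices of the algorithm. We may assume that it makes the queries $x^{(1)},\dots,x^{(q-1)}$ and outputs $x^{(q)}$. Let $G^t$ be obtained from $G$ by deleting the terms $\phi(s_l)v_{l+1}$ with $l\ge t$. This map depends only on $v_1,\dots,v_t$.

Consider the run in which query $t$ is answered from $\vartheta(I-G^t)$. In this run $x^{(t)}$ is independent of $v_t,\dots,v_q$. For $l\ge t$, Hoeffding's inequality gives

$$\Pr\{s_l(x^{(t)})\ge\tau\}\le e^{-w\tau^2/16}\le\frac1{3q^2}.$$

With probability at least $\frac23$, none of these events occurs. In that case $G=G^t$ near each $x^{(t)}$, so the run is the true run on $F$. It fails, because $s_q(x^{(q)})<\tau$. Averaging over the random choices of the algorithm yields one choice of $v_1,\dots,v_q$ with the stated property. □

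### 4.2 Deterministic algorithms with function values

**Theorem 4.2** *Let $1\le q<\kappa/2$ and $N\ge2q^2(q+1)$. For every deterministic algorithm that makes fewer than $q$ evaluations of $F$, there is an affine order-preserving $G$ satisfying (A) on which its output has $\|F(u)\|>\epsilon$.*

**Proof:** Let $w=2q(q+1)$ and

$$G_1=v_1,\qquad G_{l+1}(x)=\frac1w(\mathbf 1\mathbf 1^T+v_{l+1}v_l^T)x_l .$$

Denote the queries and the output by $x^{(1)},\dots,x^{(q)}$ as before. When $x^{(t)}$ is presented, choose $v_t$ to be a vertex of the polytope of all $v\in[-1,1]^w$ orthogonal to $\mathbf 1,x_t^{(1)},\dots,x_t^{(t)}$. This choice and the later ones ensure that $v_l^Tx_l^{(t)}=0$ for $l\ge t$. So $G(x^{(t)})$ is determined by $v_1,\dots,v_t$, and the answers are consistent.

The matrices defining $G$ are nonnegative with row sums $1$. At most $q+1$ entries of $v_t$ differ from $\pm1$, so $c_t\equiv v_t^Tv_t/w\ge1-1/(2q)$. The fixed point is $x_l^*=c_1\cdots c_{l-1}v_l$, and

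$$\frac1wv_q^T(x_q^*-x_q^{(q)})=c_1\cdots c_q\ge\frac12 .$$

By (4.1), $\|F(x^{(q)})\|\ge1/(2q)>\epsilon$. □

Affine maps satisfy (H$_p$) for every $p$ and $L$. Smoothness is therefore of no help to these algorithms in the worst case.

## 5 Applications to fixed point iterations

We first consider strict contractions, and then a class of maps for which the admissible radius does not shrink with $\sigma$.

Suppose that $G$ has Lipschitz constant $1-1/K$. Then $\|u-u_*\|\le K\|F(u)\|$, so one run of Algorithm 3.1 with $\kappa=2K$ halves the bound on the error. Restarting from the output gives the following consequence of Theorem 3.4.

**Corollary 5.1** *Assume (A) and (H$_p$), and let $G$ have Lipschitz constant $1-1/K$ with $K\ge1$. Suppose that $Q\equiv(2KLR^{p-1})^{1/p}\le2K$. Then error $2^{-k}R$ is reached, with probability at least $1-\zeta$, in at most $k(1+Q)\Gamma$ evaluations. Here $\Gamma$ is formed with $\kappa=2K$ and $\zeta/k$.*

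The corresponding bound for the plain iteration $u\leftarrow G(u)$ is $O(kK)$.

**Theorem 5.2** *Assume (A). Let $G$ be $C^2$, and let $G'(x)$ be nonnegative with row sums that do not depend on $x$. Suppose that, entrywise,*

$$|G''(x)[v]|\le\beta\|v\|\,G'(x)\quad\text{for all }x,v, \tag{5.1}$$

*where $0<\beta R\le\kappa$. Then Algorithm 3.1 with $m=\lceil320\beta R\rceil$ attains $\|F(u)\|\le\epsilon$ with probability at least $1-\zeta$. It uses at most $(1+\beta R)\Gamma$ evaluations of $F$ and $(1+\beta R)N\Gamma$ other operations.*

**Proof:** Condition (5.1) implies (H$_2$) with $L=\beta$, so the products (2.3) are available. Let $r=160R/m\le1/(2\beta)$. By Gronwall's inequality, $G'(x)\le2G'(u)$ whenever $\|x-u\|\le r$. For such $x$ and for $\|v\|\le r$, we get $|G''(x)[v]|\le G'(u)$.

The rows of $G''(x)[v]$ sum to zero. Hence $G'(u)+G''(x)[v]$ is nonnegative and has norm at most $1$. It follows that $J+F''(x)[v]$ is dominant for every $\sigma>0$.

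Apply Lemma 3.1 under the integral in

$$F'(u+\delta)-F'(u)=\int_0^1F''(u+t\delta)[\delta]\,dt .$$

This shows that $r$ is admissible for every $(u,\sigma)$. The rest is as in Theorem 3.4. □

An example is the entropy-regularized Shapley operator of a turn-based stochastic game,

$$G_i(u)=\frac1{b_i}\ln\sum_a\exp\big(b_i(c_{ia}+P_{ia}u)\big).$$

Here the $P_{ia}$ are nonnegative row vectors whose entries sum to a number $\gamma_i\le1$ independent of $a$. The inverse temperature $b_i$ is positive at states of the maximizer and negative at states of the minimizer. The one-player case is the regularized Bellman operator.

We have $G_i'=\sum_a\pi_{ia}P_{ia}$, where the $\pi_{ia}$ are the softmax weights. Their derivatives in the direction $v$ are at most $2|b_i|\|v\|\pi_{ia}$ in modulus. Thus (5.1) holds with $\beta=2\max_i|b_i|$.

For fixed $\beta R$ and $N$ polynomial in $1/\epsilon$, the cost is $\epsilon^{-o(1)}$ evaluations, even without discounting. The dependence on $R$ does matter. If $R$ is as large as the horizon of a discounted game and $\beta\ge1$, the bound is no better than that of value iteration. A similar linear dependence on the size of the solution occurs in box-constrained Newton methods for matrix scaling [8], which use a convex potential and an explicit matrix.

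## 6 Conclusion

For smoothness of order $1<p\le3$ and in high dimension, the randomized cost of solving (1.1) is $\min\{1+Q,\kappa\}$, up to the factor $\Gamma$. Function values suffice to attain this cost, and derivatives do not lower it further. Deterministic methods restricted to function values, including the usual Jacobian-free Newton-Krylov schemes, need order $\kappa$ evaluations in the worst case.

The result concerns complexity, and we make no claim about practical performance. The constants in $\Gamma$ are large, $L$ and $R$ must be known, and rounding errors have not been analyzed. We have not determined whether $\Gamma$ can be made polylogarithmic.

The case $p>3$ is also open. The proof of Lemma 3.2 uses the fact that the Jacobian is affine up to a small error on the relevant ball. For larger $p$ this fails on the larger balls that would be needed, and we do not know whether function values alone can attain the exponent $1/p$.

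## Appendix

We prove Theorem 2.1 in three steps. We sample a matrix through its products, use the samples to solve a moderately conditioned system, and apply this recursively.

For $0<\omega\le\frac1{16}$, put $\theta=C_1(\ln N)^4\omega^{-3}$ and $\Lambda_0=1+\ln(N\theta)$. The absolute constant $C_1$ is chosen so large that $\theta\ge1/\omega$ and $19\Lambda_0^2\le\omega\sqrt\theta$.

**Lemma A.1** *Let $\|B\|\le1$, and let $\mathcal P$ be a $\tau$-product for $B$ with $\tau\le(N\theta)^{-2}$. With $O(s\ln N)$ calls of $\mathcal P$ and $O(sN\ln N)$ operations, one can form a random matrix $\hat B$ with at most $s$ nonzeros per row and with the following property. For each fixed $v$,*

$$\|\hat B\|\le1+2\omega\quad\text{and}\quad\|(\hat B-B)v\|\le2\omega\|v\|$$

*hold with probability at least $1-3N\exp(-s\omega^2/(2\theta^2))$.*

**Proof:** We first construct one sample $S$. Let $g_j=1/U_j$, where the $U_j$ are independent and uniform on $(0,1)$. Put $g^0=g$. For $k=1,\dots,\lceil\log_2N\rceil$, let $g^k$ retain the entries $g_j$ for which bit $k$ of $j-1$ is one, and be zero elsewhere. Compute $y^k=\mathcal P(g^k)$.

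If $|y_i^0|<\theta$, row $i$ of $S$ is zero. Otherwise, let $j-1$ be the integer whose bit $k$ is one exactly when $|y_i^k|\ge\theta$. If $j\le N$, set $S_{ij}=\theta\,\mathrm{sign}(y_i^0)$. All other entries are zero.

Fix a row $a$ of $B$, and let $\hat a$ be the corresponding row of $S$. Put $z_j=a_jg_j$, so that $\Pr\{|z_j|\ge t\}=|a_j|/t$ for $t\ge1$. Define $a^\circ_j=\theta\,\mathrm{sign}(a_j)$ if $|z_j|\ge\theta$, and $a_j^\circ=0$ otherwise. Then $\mathbb Ea^\circ=a$ and $\mathbb E\|a^\circ\|_1\le1$. We show that

$$\mathbb E\|\hat a-a^\circ\|_1\le\omega. \tag{A.1}$$

Let $\bar z_j=\min\{|z_j|,\theta\}$, let $W=\sum_j\bar z_j$, and let $V=\sum_{j\ne l}\bar z_j\bar z_l$, summed over ordered pairs. The mean $\mathbb E\bar z_j=|a_j|(1+\ln(\theta/|a_j|))$ is concave and increasing in $|a_j|$. Hence $\mathbb EW\le\Lambda_0$, and $\mathbb EV\le\Lambda_0^2$ by independence.

Consider the event that

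$$\|g\|\le N\theta^2,\qquad V<\tfrac12\theta^{3/2},\qquad\big||z_j|-\theta\big|\ge2\sqrt\theta\ \text{ for all }j .$$

Since $\theta\ge16$, its complement has probability at most

$$\theta^{-2}+2\Lambda_0^2\theta^{-3/2}+\frac{4\sqrt\theta}{\theta^2-4\theta}\le9\Lambda_0^2\theta^{-3/2}.$$

On this event the errors in all the $y^k$ are at most $1$. If $W<\theta/2$, then $\hat a=a^\circ=0$. Otherwise, let $j$ maximize $|z_j|$. From $V\ge W(W-\bar z_j)$ we get $W-\bar z_j<\sqrt\theta$, and hence $\sum_{l\ne j}|z_l|<\sqrt\theta$. Each $y_i^k$ is then at distance less than $2\sqrt\theta$ from $z_j$ or from $0$, according as $g^k$ retains entry $j$ or not. So again $\hat a=a^\circ$.

In every case, if $c$ is the number of nonzeros of $a^\circ$, then

$$\|\hat a-a^\circ\|_1\le\theta(1+c)\le\theta(2+c(c-1))\le2\theta+V/\theta .$$

Thus $\mathbb E\|\hat a-a^\circ\|_1\le19\Lambda_0^2/\sqrt\theta$, which proves (A.1).

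Let $\hat B$ be the average of $s$ independent samples. By (A.1), $\|\mathbb ES-B\|\le\omega$ and $\mathbb E\|\hat a\|_1\le1+\omega$. Since $\|\hat a\|_1\le\theta$, Hoeffding's inequality applied to each row completes the proof. □

**Lemma A.2** *Let $h\ge2$ and $\omega=1/(16h)$, and let $B$ and $\mathcal P$ be as in Lemma A.1. Put $\gamma=1-1/h$, $M=I-\gamma B$, and $D=(h\ln(N/\zeta))^C$. A set-up with $D$ calls and $ND$ operations gives a map $\mathcal M$ which, with probability at least $1-\zeta$, satisfies*

$$\|\mathcal M(y)-M^{-1}y\|\le\tfrac18\|M^{-1}y\|\quad\text{for all }y .$$

*Each application of $\mathcal M$ takes $O(\ln N)$ calls and $ND$ operations.*

**Proof:** Let $n_0=\lceil\log_2(16N)\rceil$ and $t=\lceil4h\rceil$. Form independent matrices $\hat B_1,\dots,\hat B_{n_0}$ by Lemma A.1, with $s$ so large that the failure probability there is at most $\zeta/(Nn_0^2)$. Put

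$$Z_l=\sum_{i<t}(\gamma\hat B_l)^i,\qquad E_l=I-Z_lM=(\gamma\hat B_l)^t+\gamma Z_l(B-\hat B_l).$$

The matrices $Z_l$ are applied by Horner's rule and are never formed. If the conclusions of Lemma A.1 hold for $\hat B_l$ and $v$, then

$$\|\gamma\hat B_l\|\le1-\frac1{2h},\qquad\|Z_l\|\le2h,\qquad\|E_lv\|\le(e^{-2}+4h\omega)\|v\|\le\tfrac12\|v\| .$$

Apply this to each column of $E_{l-1}\cdots E_k$, for all $k\le l$, the empty product being $I$. These columns are independent of $\hat B_l$. With probability at least $1-\zeta$, every entry of every product $E_l\cdots E_k$ is therefore at most $2^{-(l-k+1)}$ in modulus. Consequently,

$$\|E_l\cdots E_k\|\le N2^{-(l-k+1)}. \tag{A.2}$$

Define $\mathcal M(y)=x_{n_0}$, where

$$x_0=0,\qquad x_l=x_{l-1}+Z_l\big(y-x_{l-1}+\gamma\mathcal P(x_{l-1})\big).$$

With $x=M^{-1}y$, we have $x-x_l=E_l(x-x_{l-1})-Z_l\xi_l$, where $\|\xi_l\|\le\tau\|x_{l-1}\|$. By (A.2),

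$$\|x-x_l\|\le N2^{-l}\|x\|+4Nh\tau\max_{k<l}\|x_k\| .$$

Now $4Nh\tau\le1/(32N)$, because $\theta\ge16h$. Induction gives $\|x_l\|\le2N\|x\|$ and $\|x-x_l\|\le(N2^{-l}+\frac1{16})\|x\|$. Take $l=n_0$. □

**Proof of Theorem 2.1:** Set

$$h=2e^{\sqrt{\ln\kappa\ln\Lambda}},\qquad k=\Big\lceil\frac{\ln(64\kappa)}{\ln h}\Big\rceil,\qquad\tau=\min\Big\{\frac1{54\kappa},\frac1{(N\theta)^2}\Big\},\qquad\nu=\frac\tau{20\kappa},$$

where $\theta$ corresponds to $\omega=1/(16h)$. For $j=0,\dots,k$, let $\sigma_j=\sigma h^{k-j}$ and $A_j=A+\sigma_jI$. Then $\sigma_0\ge16$ and $A_k=J$.

We construct maps $\mathcal C_j$ and $\mathcal S_j$ that approximate $x=A_j^{-1}b$, for every $b$, with errors at most $\frac14\|x\|$ and $\tau\|x\|$ respectively. The required map is then $\mathcal S=\mathcal S_k$.

For $j=0$, take $\mathcal C_0(b)=b/\sigma_0$. Its error is $\|Ax\|/\sigma_0\le\frac18\|x\|$.

Given $\mathcal C_j$ and the $\nu$-product $\mathcal P$ for $A$, iterate from $x_0=0$:

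$$x_{l+1}=x_l+\mathcal C_j\big(b-\sigma_jx_l-\mathcal P(x_l)\big).$$

Since $\nu\|A_j^{-1}\|\le\tau/5$, we have

$$\|x-x_{l+1}\|\le\tfrac14\|x-x_l\|+\tfrac\tau4\|x_l\|\le\tfrac12\|x-x_l\|+\tfrac\tau4\|x\| .$$

Thus $\lceil\log_2(2/\tau)\rceil=O(\Lambda)$ iterations define a suitable $\mathcal S_j$.

Given $\mathcal S_j$ with $j<k$, put $B=\sigma_jA_j^{-1}$. Then $\|B\|\le1$, and $\sigma_j\mathcal S_j$ is a $\tau$-product for $B$. Moreover,

$$A_{j+1}=A_jM,\qquad M=I-(1-1/h)B,\qquad\|M\|\le2,\qquad\|M^{-1}\|\le h .$$

Build $\mathcal M$ by Lemma A.2, with fresh randomness and failure probability $\zeta/k$. Define $\mathcal C_{j+1}(b)=\mathcal M(\mathcal S_j(b))$. For $x=A_{j+1}^{-1}b$, we have $\|M^{-1}\mathcal S_j(b)-x\|\le2h\tau\|x\|$. So the error of $\mathcal C_{j+1}$ is at most

$$\big(2h\tau+\tfrac18(1+2h\tau)\big)\|x\|\le\tfrac14\|x\| .$$

All levels succeed with probability at least $1-\zeta$.

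One application of $\mathcal S_{j+1}$ makes $O(\Lambda^2)$ calls of $\mathcal S_j$ and $O(\Lambda)$ products, and uses $N(h\Lambda)^C$ further operations. Its set-up makes $(h\Lambda)^C$ calls of $\mathcal S_j$. The total number of products is therefore at most $(h\Lambda^k)^C$, and the operations and storage are at most $N$ times such a quantity. Since $k\le7+\sqrt{\ln\kappa/\ln\Lambda}$, this quantity is of the form $\Gamma$. Finally, $h\le2\sqrt{\kappa\Lambda}$ gives $\nu\ge(N\kappa\Lambda)^{-C}$. □
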